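# Self-Financing Protocols for Reposting Service: Audience Overlap and the Cost of Breaking Even

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reposting service matches requesters, who want visibility, with suppliers, who repost for a reward. The truthful offline protocol of Gu et al. maximizes the welfare increase, but the platform may have to subsidize all of it. We ask how much welfare must be given up for the service to pay for itself. We assume known click-through rates, one-to-one assignments and private per-click valuations and costs in $[0,1]$. Truthfulness and participation are required in expectation. Let $D$ be the largest audience of a supplier. Let $\Delta\ge1$ bound, for each supplier, the average number of requesters that his followers follow. We design two protocols that use no prior and never run a deficit. On every network they lose $O(\sqrt{\Delta D X^*})$ and $O(\sqrt{\Delta D\,\mathrm{OPT}}\,\log n)$, respectively. Here $\mathrm{OPT}$ is the optimal welfare increase, $X^*$ is the expected number of clicks that an optimal assignment adds, and $n$ is the number of participants. In the worst case, no protocol can reduce the factor $\Delta D$ in these bounds by more than a constant. For protocols of VCG type, a loss of $\Omega(\sqrt{\Delta D\,\mathrm{OPT}})$ is unavoidable on some networks even when $\mathrm{OPT}/(\Delta D)$ is arbitrarily large. Whether other protocols can beat the square root in large markets remains open.

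**Additional Key Words and Phrases:** Social visibility, mechanism design, budget balance, assignment market

## 1 Introduction

Users of online social networks (OSNs) can pay one another to repost content. Gu et al. [14] model such a service as a two-sided market. When supplier $s$ reposts for requester $r$, the content reaches the followers of $s$ who do not already follow $r$. Each added click has a private value to $r$ and a private cost to $s$. For known click-through rates (CTRs), they elicit these numbers with the Vickrey–Clarke–Groves (VCG) mechanism.

Their analysis does not consider the platform's budget. Take $k$ requesters with CTR 1 and valuation 1, and $k$ suppliers with cost 0. Give each supplier $D$ followers who follow no requester. Equations (4) and (5) of [14] then charge every requester nothing and pay every supplier $D$. The platform's deficit equals the entire welfare increase.

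The classical remedy is to cancel one trade and let it set the prices [16]. Its extensions need many interchangeable traders in each class [2], or many trades in each of a few kinds of goods [21]. A reposting market need not have either. The clicks of a pair depend on a CTR, an audience size and an overlap, so no two users need be substitutes.

In this paper we ask: *can a reposting service pay for itself and remain nearly efficient, and what feature of the network decides this?* We show that bounded audience overlap is enough. Our main observation is that, without overlap, the welfare of a pair is an inner product of two vectors in the plane. A user who loses a partner can then be rematched to a nearby one at a second-order cost, and overlap obstructs only a limited amount of this rematching.

Our contributions, all for known CTRs and one-to-one assignments, are as follows.

- We prove that splitting the market along the cycles of a random permutation loses only $O(\sqrt{\Delta D\,\mathrm{OPT}})$, for every network and all valuations and costs.
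- We design two protocols that are truthful and individually rational in expectation and never run a deficit. The first loses $O(\sqrt{\Delta DX^*})$. With $k$ pairs in an optimal assignment, this is the worth of $O(\sqrt{\Delta k})$ maximal reposts. The second keeps a $1-O(\sqrt{\Delta D/\mathrm{OPT}}\,\log n)$ fraction of the optimum.
- We show that the factor $\Delta D$ is necessary for all protocols, and that the square-root rate is necessary for protocols of VCG type.

Section 2 gives the model. Section 3 studies random sub-markets, Section 4 presents the protocols, and Section 5 gives the lower bounds. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

## 2 Model and Problem Formulation

### 2.1 The Model of Reposting Service

We use the offline setting of [14, Section 4.1]. The *traders* are the requesters $\mathcal R$ and the suppliers $\mathcal S$. These sets are disjoint and nonempty, and $n=|\mathcal R|+|\mathcal S|$. User $u$ has follower set $\mathcal N_u$, and requester $r$ has a known CTR $\theta_r\in[0,1]$. The pair $(r,s)$ adds

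$$K_{rs}=\theta_r\,|\mathcal N_s\setminus\mathcal N_r|$$

clicks in expectation. We assume that some $K_{rs}$ is positive.

A *profile* $b\in[0,1]^n$ lists a per-click valuation $b_r$ for each requester and a per-click cost $b_s$ for each supplier. An assignment is a matching. If a lottery over assignments contains $(r,s)$ with probability $x_{rs}$, its welfare increase is

$$W(x;b)=\sum_{r,s}x_{rs}K_{rs}(b_r-b_s).$$

Let $\mathrm{OPT}(b)$ be its maximum, and let $\mathrm{OPT}_B(b)$ be the maximum using only the traders in $B$. Let $X^*(b)$ be the expected number of added clicks in an optimal assignment. Note that $\mathrm{OPT}\le X^*$.

**Definition 1 (Audience Size and Overlap).**

$$D=\max_s|\mathcal N_s|,\qquad \Delta=\max\Big\{1,\ \max_{s:\,\mathcal N_s\ne\emptyset}\ \sum_{r\in\mathcal R}\frac{|\mathcal N_s\cap\mathcal N_r|}{|\mathcal N_s|}\Big\}.$$

The inner sum is the average number of requesters followed by a follower of $s$.

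We write $b^{-i}$ for the profile in which trader $i$ has the *null report*, which is valuation 0 or cost 1. A null trader belongs to no pair of positive weight. For $t\in[0,1]$, the profile $b^t$ replaces each $b_r$ by $\max\{b_r-t,0\}$.

### 2.2 Problem Formulation

A protocol maps reports $b$ to a lottery $x(b)$, total charges $p_r$ and total rewards $q_s$. A requester's utility is the value of his added clicks minus his charge. A supplier's utility is his reward minus his cost.

**Definition 2 (Self-financing).** A protocol is *self-financing* if the following hold at every profile, in expectation over clicks and the protocol's coins.

1. Truthful reporting is a dominant strategy (DSIC).
2. A truthful trader has nonnegative utility (EIIR).
3. The revenue $\sum_rp_r-\sum_sq_s$ is nonnegative.

Our objective is to minimize

$$\mathrm{Loss}(b)=\mathrm{OPT}(b)-W(x(b);b).$$

The welfare increase equals the traders' utilities plus the revenue. Hence a self-financing protocol has $\mathrm{Loss}\le\mathrm{OPT}$.

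**Definition 3 (VCG Type).** A protocol is of *VCG type* if it always implements a plan $z$ that maximizes $W(x^z;b)-\kappa(z)$. The set of plans, their lotteries $x^z$ and the numbers $\kappa(z)$ are fixed before the reports. Payments are unrestricted.

This class contains the offline protocol of [14], maximal-in-distributional-range rules [10], and both of our protocols.

### 2.3 Discussion on Model Assumptions

With known CTRs all rounds are alike, so we study one round. We do not treat the learning of CTRs. Each trader controls one account and is risk neutral. Our protocols compute payments before drawing their lotteries. Their revenue is therefore nonnegative on every run, while participation holds in expectation. Our constants are large and have not been optimized, and we report no experiments.

## 3 Welfare in Random Sub-markets

Let $\Pi$ be a distribution over partitions of the traders, chosen independently of the reports. Define

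$$P(b)=\mathbb E_{\pi\sim\Pi}\sum_{B\in\pi}\mathrm{OPT}_B(b),\qquad Z(b)=\sum_i\big[P(b)-P(b^{-i})\big].$$

If VCG is run in each block, then $P$ is the welfare increase, $Z$ is the traders' total utility, and $Z-P$ is the deficit.

**Definition 4 (Stability).** For $\Gamma>0$, the distribution $\Pi$ is *$\Gamma$-stable* if every profile satisfies

$$\max\{\mathrm{OPT}(b),Z(b)\}-P(b)\le\sqrt{\Gamma\,\mathrm{OPT}(b)}.$$

Let $\Pi^*$ be the partition into the cycles of a uniformly random permutation, with associated functions $P^*$ and $Z^*$. Let $G(\rho;b)$ be the expected optimum when each trader is kept independently with probability $\rho$. The next lemma is known: $P^*$ is the Hart–Mas-Colell potential of the assignment game [15, 7].

**Lemma 1.** *We have $P^*(b)=\int_0^1G(\rho;b)\,d\rho/\rho$ and $Z^*(b)=\mathrm{OPT}(b)$.*

Under $\Pi^*$ the deficit thus equals the welfare lost by splitting. Our main technical result bounds this common quantity. Let $\bar F(b)\ge\mathrm{OPT}(b)$ be the optimum when overlap is ignored, that is, when $K_{rs}$ is replaced by $\theta_r|\mathcal N_s|$. Put $C_0=2280$.

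**Lemma 2.** *For every network, every profile and every $\rho\in(0,1]$,*

$$G(\rho;b)\ge\rho\bar F(b)-C_0\sqrt{\rho\,\Delta D\,\bar F(b)}.$$

**Theorem 1.** *On every network, $\Pi^*$ is $\Gamma_0$-stable with $\Gamma_0=16C_0^2\,\Delta D$.*

**Remark.** The theorem does not depend on the number of distinct CTRs or audience sizes, or on any distribution of types.

Evaluating $P^*$ involves exponentially many partitions, but a small sample suffices.

**Lemma 3.** *Draw $L=\lceil2n^2(n\ln(8n^2+1)+\ln(4/\delta))\rceil$ independent partitions from $\Pi^*$. With probability at least $1-\delta$, the uniform distribution on the sample is $4\Gamma_0$-stable.*

## 4 Self-financing Welfare Increase Maximization

### 4.1 Choosing a Commission Truthfully

**Protocol design.** We cover the remaining deficit with a per-click commission $t$. Its size has to depend on the market, and this dependence must not reward misreporting.

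A *menu* lists options $o$. Each has a finite lottery $\lambda_o$ over commissions and a handicap $h_o\ge0$. The score of $o$ is

$$\mathbb E_{t\sim\lambda_o}P(b^t)-h_o.$$

One further option *closes* the market and has score 0. Let $\Psi(b)$ be the highest score, which is attained for both menus below. Handicaps affect the choice of option and are not paid to anyone.

> **Protocol 1:** `CommissionAssign`($\Pi$, menu)
>
> 1. Collect reports $b$ and select an option $o$ of highest score. If it closes the market, assign nobody and skip Step 2.
> 2. Draw $t\sim\lambda_o$ and $\pi\sim\Pi$ independently. In each block, use an optimal assignment for $b^t$ that contains only pairs of positive weight.
> 3. Let $Y_i$ be trader $i$'s expected added clicks before the draws of Step 2. Set
> $$p_r=b_rY_r-[\Psi(b)-\Psi(b^{-r})],\qquad q_s=b_sY_s+[\Psi(b)-\Psi(b^{-s})].$$

**Protocol analysis.** Let $X_t$ be the expected total of added clicks in Step 2, given commission $t$.

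**Lemma 4.** *Protocol 1 is of VCG type, DSIC and EIIR, and its welfare increase is at least $\Psi(b)\ge0$. If it closes the market, all payments are zero. If it selects $o$ and $\Pi$ is $\Gamma$-stable, its revenue is at least*

$$\mathbb E_{t\sim\lambda_o}\Big[tX_t-\sqrt{\Gamma\,\mathrm{OPT}(b^t)}\Big].\tag{1}$$

*Moreover, for $t\le1/2$,*

$$tX_t\ge P(b^t)-P(b^{2t}).\tag{2}$$

### 4.2 A Single Commission

**Protocol design.** `SingleCommission` is Protocol 1 with one option for each $t\in\{1/2,1/4,\dots\}$. That option uses commission $t$ with certainty and has handicap $8\Gamma/t$.

**Protocol analysis.**

**Theorem 2.** *If $\Pi$ is $\Gamma$-stable, then* `SingleCommission` *is self-financing and*

$$\mathrm{Loss}(b)\le10\sqrt{\Gamma X^*(b)}.$$

*With $\Pi^*$ and $\Gamma_0$, the loss is $O(\sqrt{\Delta DX^*})$ on every network.*

**Remark.** If an optimal assignment has $k$ pairs, then $X^*\le kD$ and the loss is $O(D\sqrt{\Delta k})$. The number of inactive traders plays no role.

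### 4.3 A Mixed Commission

**Protocol design.** When per-click margins are thin, $X^*$ can be much larger than $\mathrm{OPT}$. Let $J=\lceil\log_2n\rceil$. `MixedCommission` is Protocol 1 with one option for each $\varepsilon\in(0,1]$. That option uses commission 0 with probability $1-\varepsilon$, and each of $2^{-1},\dots,2^{-J}$ with probability $\varepsilon/J$. Its handicap is $16J^2\Gamma/\varepsilon$.

**Protocol analysis.**

**Theorem 3.** *If $\Pi$ is $\Gamma$-stable, then* `MixedCommission` *is self-financing and*

$$\mathrm{Loss}(b)\le(8J+1)\sqrt{\Gamma\,\mathrm{OPT}(b)}.$$

*With $\Pi^*$ and $\Gamma_0$, the loss is $O(\sqrt{\Delta D\,\mathrm{OPT}}\,\log n)$ on every network.*

**Remark.** With the sample of Lemma 3 and $\Gamma=4\Gamma_0$, both protocols need only polynomially many matching computations. In the first menu, only $O(\log n)$ options can have a positive score. In the second, the best $\varepsilon$ has a closed form. The sampled protocols are always DSIC and EIIR. With probability at least $1-\delta$, their budget and loss guarantees hold at all profiles simultaneously.

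## 5 Limits of Self-financing Protocols

### 5.1 Arbitrary Protocols

**Theorem 4.** *For all positive integers $\Delta$ and $D$ there is a network with these parameters on which every self-financing protocol has a profile with*

$$\mathrm{Loss}\ge\tfrac5{192}(\Delta+1)D\qquad\text{and}\qquad\mathrm{OPT}\le X^*\le(\Delta+1)D.$$

**Remark.** Any guarantee of the form $\sqrt{\beta X^*}$ or $\sqrt{\beta\,\mathrm{OPT}}$ therefore needs $\beta=\Omega(\Delta D)$. Theorem 2 attains the best coefficient $\beta$ up to a constant factor. In the worst case, the welfare at which near-efficiency becomes possible lies between $\Omega(\Delta D)$ and $O(\Delta D\log^2n)$.

### 5.2 Protocols of VCG Type

Theorem 4 concerns small markets. For protocols of VCG type, the square root persists in large ones.

**Theorem 5.** *Consider self-financing protocols of VCG type.*

*(a) On every network, every such protocol and every profile satisfy*

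$$\int_0^1\mathrm{Loss}(\tau b)\,\frac{d\tau}\tau\ \ge\ \mathrm{OPT}(b)-P^*(b).$$

*(b) For all positive integers $\Delta$ and $m$ there is a network with overlap $\Delta$ on which every such protocol has a profile with*

$$\mathrm{OPT}\ge\frac{m^2}{128}\,\Delta D\qquad\text{and}\qquad\mathrm{Loss}\ge\frac1{256}\sqrt{\Delta D\,\mathrm{OPT}}.$$

**Remark.** Theorem 3 is thus optimal within its class up to the factor $O(\log n)$. Part (a) also gives a comparison on each individual network. Let $\Gamma^*$ be the least $\Gamma$ for which $\Pi^*$ is stable there. A guarantee $\sqrt{\beta\,\mathrm{OPT}}$ makes the integral at most $2\sqrt{\beta\,\mathrm{OPT}(b)}$, so it requires $\beta\ge\Gamma^*/4$. Theorem 3 achieves $\beta=(8J+1)^2\Gamma^*$.

## 6 Related Work

### 6.1 Application Aspect

**Reposting services.** The model and the VCG protocol come from Gu et al. [14] and the conference version [23]. They study learning and truthfulness, without a budget constraint.

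**Budget-balanced trade.** Exact efficiency generally requires a subsidy [19]; see [8] for the size of the VCG deficit. McAfee [16] loses one trade in a market for identical goods. Trade reduction has been extended to spatial markets [4] and single-valued traders [13].

The closest prior-free guarantees are the following.

- Babaioff et al. [2] treat identical items with compatibility constraints. They keep a $1-d/q$ fraction of the optimum, where $q$ is the least positive number of efficient traders in a class and $d$ bounds the number of classes with which an agent can trade.
- Segal-Halevi et al. [20, 21] use random halving. With $g$ kinds of goods and at most $M$ units per trader and kind, their relative loss is $O(M^{2g+2}c\log(gk)/\sqrt k)$. Here $k$ is the largest volume of any kind and $c$ is the ratio of the largest volume to the smallest.

Both bounds are vacuous when every trader forms a separate class or kind. Ours remain effective in that case and allow pair-specific quantities. These earlier mechanisms do have stronger ex-post incentive properties.

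Recent work obtains sharp constant fractions of first-best gains from trade under known priors [5, 6], and studies when exactly efficient trade can be financed [24]. We know of no earlier prior-free guarantee that approaches full efficiency in the reposting model when all users differ.

### 6.2 Methodology Aspect

**Potentials.** Lemma 1 is due to Hart and Mas-Colell [15] and Casajus [7]. Dobzinski and Ovadia [11] combine VCG with the potential of a public cost function. They also show that this potential is extremal among cost-recovering VCG-based mechanisms. The induction in Theorem 5(a) adapts that idea to the game of reported welfare.

**Raising revenue.** Random partitions and geometrically spaced prices are standard in prior-free auctions [12]. Babaioff and Nisan [3] mix VCG with trade reduction, using a prior to choose the probability. Our handicaps let the reports make this choice. Theorem 4 embeds copies of the uniform example of [19] in a follower graph.

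**Geometric matching.** Lemma 2 uses the dual prices of Shapley and Shubik [22], Minty's change of coordinates [17], and multiscale matching in the spirit of [1, 9]. What is specific to reposting is the planar form of the weights and the charge of at most $\Delta$ per cell for overlap.

## 7 Conclusion and Future Work

With known CTRs, a reposting service can be truthful in expectation, avoid any deficit, and approach full efficiency once its optimal welfare is large compared with $\Delta D\log^2n$. The dependence on $\Delta D$ is necessary, and the square-root rate is necessary for protocols of VCG type.

We have not determined the best rate for arbitrary protocols in large markets. When all $K_{rs}$ are equal, trade reduction loses a single trade, so other protocols may do better. It also remains open whether the logarithm in Theorem 3 can be removed, and whether the guarantees survive when CTRs must be learned.

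## Appendix: Proofs

We use one elementary fact repeatedly. For $u,v\ge0$,

$$u\le v+\sqrt{uv}\quad\Longrightarrow\quad u\le4v.\tag{3}$$

### A.1 Proof of Lemma 1

A given set of $c\ge1$ traders forms a cycle with probability

$$\frac{(c-1)!\,(n-c)!}{n!}=\int_0^1\rho^{c-1}(1-\rho)^{n-c}\,d\rho.$$

Multiplying by the optimum of that set and summing over sets gives the first formula.

The expected optimum is multilinear in the individual retention probabilities. Giving $i$ the null report has the same effect as setting his probability to zero. Hence

$$\sum_i\big[G(\rho;b)-G(\rho;b^{-i})\big]=\rho\,G'(\rho;b).$$

Dividing by $\rho$ and integrating gives $Z^*=G(1;b)-G(0;b)=\mathrm{OPT}$. ∎

### A.2 Proof of Lemma 2

Divide all weights by $D$. Put $d_s=|\mathcal N_s|/D$ and $o_{rs}=|\mathcal N_s\cap\mathcal N_r|/|\mathcal N_s|$, with $o_{rs}=0$ if $\mathcal N_s$ is empty. The overlap-free weight is

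$$\bar w_{rs}=\theta_rd_s(b_r-b_s).$$

The true weight is $(1-o_{rs})\bar w_{rs}$, and $\sum_ro_{rs}\le\Delta$ for every $s$.

Fix an optimal matching $\{(r_j,s_j)\}$ for $\bar w$ that has only positive weights. Write $\bar w_{jl}$ and $o_{jl}$ for the pair $(r_j,s_l)$. Linear programming duality gives prices $y_i\ge0$ such that the slacks

$$\sigma_{jl}=y_{r_j}+y_{s_l}-\bar w_{jl}$$

are nonnegative and $\sigma_{jj}=0$.

**Step 1: classes.** For $\alpha,\beta,\gamma\in\{1,\frac12,\frac14,\dots\}$, form the class of pairs with

$$\theta_{r_j}\in(\alpha/2,\alpha],\qquad d_{s_j}\in(\beta/2,\beta],\qquad b_{r_j}-b_{s_j}\in(\gamma/2,\gamma].$$

Fix a nonempty class with $k$ pairs and total overlap-free weight $V$. Put $\omega=\alpha\beta\gamma$. Then $\omega/8<\bar w_{jj}\le\omega$. Hence $k\omega\le8V$, and every trader in the class has $y_i\le\omega$.

It follows that $\bar w_{jl}\le2\omega$ for all $j,l$ in the class. This forces $b_{r_j}-b_{s_l}\le8\gamma$. If $c_0$ is the lowest cost in the class, then all its reports lie in $[c_0,c_0+8\gamma]$.

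**Step 2: planar coordinates.** Define

$$f_j=\frac{\theta_{r_j}}\alpha\Big(\frac{b_{r_j}-c_0}\gamma,\ 1\Big),\qquad g_j=\frac{d_{s_j}}\beta\Big(1,\ -\frac{b_{s_j}-c_0}\gamma\Big),\qquad z_j=f_j+g_j.$$

Then $\bar w_{jl}=\omega\langle f_j,g_l\rangle$, and $z_j$ lies in the square $[0,9]\times[-8,1]$. Since the slacks are nonnegative,

$$\sigma_{jl}\le\sigma_{jl}+\sigma_{lj}=\omega\langle f_j-f_l,\ g_j-g_l\rangle\le\frac\omega4\,\|z_j-z_l\|^2.$$

Subdivide the square dyadically, so that level $h$ is a partition into $4^h$ cells. If $z_j$ and $z_l$ share a cell at level $h$, then

$$\sigma_{jl}\le41\,\omega\,4^{-h}.\tag{4}$$

**Step 3: rematching.** We construct a fractional matching on the kept traders of the class whose expected true weight is at least

$$\rho V-285\,\omega\sqrt{\rho k\Delta}.\tag{5}$$

If $\rho k<\Delta$, the empty matching suffices, because $\rho V\le\rho k\omega\le\omega\sqrt{\rho k\Delta}$. Otherwise choose the integer $H\ge0$ with

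$$4^H\le\sqrt{\rho k/\Delta}<4^{H+1}.$$

Place both $r_j$ and $s_j$ at $z_j$. Give capacity 1 to kept traders and 0 to the others. Process the cells from level $H$ up to level 0.

In a cell, let $\mu_j$ and $\nu_l$ be the remaining capacities of its requesters and suppliers. Let $M=\max\{\sum_j\mu_j,\sum_l\nu_l\}$. If $M>0$, add $\mu_j\nu_l/M$ to $x_{jl}$ for all $j,l$ in the cell. This respects the capacities and exhausts one side. The cell's contribution to $\sum x_{jl}o_{jl}$ is

$$\frac1M\sum_l\nu_l\sum_j\mu_jo_{jl}\le\Delta.\tag{6}$$

After a cell $Q$ is processed, its remaining capacity is $|\delta_Q|$. Here $\delta_Q$ is the number of kept requesters in $Q$ minus the number of kept suppliers. If $Q$ holds $k_Q$ pairs, then $\mathbb E\,\delta_Q^2\le2\rho k_Q$. By Cauchy–Schwarz,

$$\mathbb E\sum_{Q\text{ at level }h}|\delta_Q|\le2^h\sqrt{2\rho k}.\tag{7}$$

The expected mass matched at level $H$ is at most $\rho k$. At a level $h<H$, the matched mass is at most half the capacity left by level $h+1$. Its expectation is therefore at most $2^h\sqrt{2\rho k}$.

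**Step 4: accounting.** The true weight of $(r_j,s_l)$ is at least $y_{r_j}+y_{s_l}-\sigma_{jl}-2\omega o_{jl}$. So the weight of $x$ is at least

$$\sum_{i\text{ kept}}y_i-\omega|\delta_{\rm root}|-\sum_{j,l}x_{jl}\sigma_{jl}-2\omega\sum_{j,l}x_{jl}o_{jl}.$$

The first term has expectation $\rho V$. There are at most $\frac434^H$ cells in all. By (4), (6) and (7), the expected sum of the three subtracted terms is at most

$$\omega\Big[\sqrt{2\rho k}+41\big(\rho k\,4^{-H}+2\sqrt{2\rho k}\big)+\tfrac83\Delta4^H\Big]\le\Big(83\sqrt2+164+\tfrac83\Big)\,\omega\sqrt{\rho k\Delta}.$$

This proves (5).

**Step 5: summing the classes.** Different classes use different traders, so their fractional matchings combine into one. By integrality of the bipartite matching polytope, its weight is at most the optimum on the kept traders.

The sum of $\omega$ over all triples $(\alpha,\beta,\gamma)$ is 8. Hence

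$$\sum_{\text{classes}}\omega\sqrt k\le\sqrt{\sum\omega}\,\sqrt{\sum k\omega}\le8\sqrt{\bar F}.$$

Summing (5) and restoring the factor $D$ proves the lemma. ∎

### A.3 Proof of Theorem 1

By Lemma 1 it suffices to bound $\mathrm{OPT}-P^*$. If $\mathrm{OPT}\le C_0^2\Delta D$, the bound follows from $P^*\ge0$.

Otherwise, Lemma 2 with $\rho=1$ gives $\bar F\le\mathrm{OPT}+\sqrt{\mathrm{OPT}\cdot\bar F}$. By (3), $\bar F\le4\,\mathrm{OPT}$. Integrating Lemma 2 against $d\rho/\rho$ gives

$$P^*\ge\bar F-2C_0\sqrt{\Delta D\bar F}\ge\mathrm{OPT}-4C_0\sqrt{\Delta D\,\mathrm{OPT}}.\qquad∎$$

### A.4 Proof of Lemma 3

For a single partition, $P$ and $Z$ take values in $[0,nD]$. Both are $2n^2D$-Lipschitz in $b$ for the maximum norm.

Take the grid of spacing $1/(8n^2)$ in $[0,1]^n$. By Hoeffding's inequality, each sample mean at a grid point errs by more than $D/2$ with probability at most $2e^{-L/(2n^2)}$. A union bound and the Lipschitz estimate show that, with probability at least $1-\delta$, both sample means are within $D$ of $P^*$ and $Z^*$ at all profiles.

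Suppose this holds. If $\mathrm{OPT}\ge\Gamma_0$, the left side in Definition 4 is at most

$$\sqrt{\Gamma_0\mathrm{OPT}}+2D\le2\sqrt{\Gamma_0\mathrm{OPT}}.$$

If $\mathrm{OPT}<\Gamma_0$, note that removing a trader costs at most the weight of his pair. Thus $Z\le2P$, and the left side is at most $\mathrm{OPT}\le\sqrt{\Gamma_0\mathrm{OPT}}$. ∎

### A.5 Proof of Lemma 4

Let a plan consist of an option $o$ and, for each $(t,\pi)$, a matching within the blocks of $\pi$. Set

$$\kappa=h_o+\mathbb E[t\cdot\text{added clicks}]\ge0.$$

Closing is the empty plan with $\kappa=0$. The protocol maximizes $W(x^z;b)-\kappa(z)$ over plans, and the maximum is $\Psi(b)$. So it is of VCG type, and its welfare increase is at least $\Psi(b)\ge0$.

Suppose trader $i$ has true type $b_i$, the others report $b_{-i}$, and his report leads to plan $z$. His expected utility is

$$W(x^z;b)-\kappa(z)-\Psi(b^{-i}).$$

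The last term does not depend on his report, so truthful reporting is optimal. It yields $\Psi(b)-\Psi(b^{-i})$. This is nonnegative, because $\Psi$ is nondecreasing in valuations and nonincreasing in costs.

If the market closes, then $0\le\Psi(b^{-i})\le\Psi(b)=0$ and all payments vanish. Otherwise $o$ remains available at $b^{-i}$, so

$$\sum_i\big[\Psi(b)-\Psi(b^{-i})\big]\le\mathbb E_tZ(b^t).$$

The welfare increase is $\mathbb E_t[P(b^t)+tX_t]$. Subtracting the utilities and applying stability gives (1).

Finally, the assignments chosen for $b^t$ lose at most $t$ per click when evaluated at $b^{2t}$. This gives (2). ∎

### A.6 Proof of Theorem 2

Put $A=8\Gamma$, and suppose commission $t$ is selected. Its score is nonnegative, so $P(b^t)\ge A/t\ge\Gamma$. Stability and (3) then give $\mathrm{OPT}(b^t)\le4P(b^t)$.

Compare $t$ with $2t$, or with closing if $t=1/2$, where $P(b^1)=0$. In both cases

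$$P(b^t)-P(b^{2t})\ge\frac A{2t}.$$

By (2), $tX_t\ge A/(2t)$. Also $X_t\ge P(b^t)$, since margins are at most 1. Therefore

$$(tX_t)^2\ge\tfrac12AX_t\ge4\Gamma P(b^t)\ge\Gamma\,\mathrm{OPT}(b^t).$$

By (1) the revenue is nonnegative.

If $X^*<4A$, then $\mathrm{Loss}\le X^*\le2\sqrt{AX^*}$. Otherwise the menu contains a $t$ with $\frac12\sqrt{A/X^*}<t\le\sqrt{A/X^*}$. Since $\mathrm{OPT}(b^t)\ge\mathrm{OPT}(b)-tX^*$, stability gives

$$\Psi(b)\ge\mathrm{OPT}(b)-tX^*-\sqrt{\Gamma X^*}-A/t\ge\mathrm{OPT}(b)-(3\sqrt8+1)\sqrt{\Gamma X^*}.\qquad∎$$

### A.7 Proof of Theorem 3

We first show that $K_{rs}\le4\Gamma$ for every pair. Take $b_r=1$, $b_s=0$ and all other reports null. If $r$ and $s$ share a block with probability $\phi$, then $P=\phi K_{rs}$ and $Z=2\phi K_{rs}$. Stability gives $K_{rs}/2\le\sqrt{\Gamma K_{rs}}$, as claimed.

Now fix $b$. Put $A=16J^2\Gamma$, $P=P(b)$ and $\bar P=\frac1J\sum_{j=1}^JP(b^{2^{-j}})$, so that $0\le\bar P\le P$. The score of $\varepsilon$ is

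$$P-\varepsilon(P-\bar P)-A/\varepsilon.$$

It is maximized at $\varepsilon=\min\{1,\sqrt{A/(P-\bar P)}\}$, read as 1 if $P=\bar P$.

If the market opens, then $P\ge A$, and hence $\varepsilon\ge\sqrt{A/P}$. An assignment adds at most $2n\Gamma$ clicks and $2^{-J}\le1/n$. So $P(b^{2^{-J}})\ge P-2\Gamma\ge P/2$. Summing (2) over the $J$ commissions gives

$$\mathbb E_t[tX_t]\ge\frac\varepsilon J\,P(b^{2^{-J}})\ge\frac{\sqrt{AP}}{2J}=2\sqrt{\Gamma P}.$$

By stability and (3), $\mathrm{OPT}(b^t)\le\mathrm{OPT}(b)\le4P$. So (1) is nonnegative.

For the loss, we have $\Psi(b)\ge P-2\sqrt{AP}$. If $P\ge A$, this follows by taking $\varepsilon=\sqrt{A/P}$. Otherwise it follows from $\Psi\ge0$. Hence

$$\mathrm{Loss}\le\sqrt{\Gamma\,\mathrm{OPT}}+2\sqrt{A\,\mathrm{OPT}}=(8J+1)\sqrt{\Gamma\,\mathrm{OPT}}.\qquad∎$$

### A.8 Proof of Theorem 4

Take $\Delta+1$ pairs $(r_j,s_j)$, with all CTRs equal to 1. The suppliers have disjoint audiences of size $D$. Each follower of $s_j$ follows every requester except $r_j$. The overlap is $\Delta$. Only the pairs $(r_j,s_j)$ add clicks, and each adds $D$.

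Draw all valuations $v_j$ and costs $c_j$ independently and uniformly from $[0,1]$. Let $Y_j\in[0,D]$ be the expected clicks of pair $j$. For a DSIC and EIIR protocol, the payment identity [18, 19] bounds the expected revenue by

$$\mathbb E\sum_jY_j(2v_j-1-2c_j).$$

The revenue is nonnegative, so adding half of it to the welfare increase gives

$$\mathbb E\,W\le(\Delta+1)D\cdot2\,\mathbb E\big(v-c-\tfrac14\big)_+=\tfrac9{64}(\Delta+1)D.$$

Here we used $\mathbb E(v-c-a)_+=(1-a)^3/6$ for $a\in[0,1]$. The same formula gives $\mathbb E\,\mathrm{OPT}=(\Delta+1)D/6$. Some profile therefore loses at least $(\frac16-\frac9{64})(\Delta+1)D=\frac5{192}(\Delta+1)D$. Every profile has $X^*\le(\Delta+1)D$. ∎

### A.9 Proof of Theorem 5

**(a)** Let $\Psi(b)=\max_z\{W(x^z;b)-\kappa(z)\}$. As functions of $b_i$, both $\Psi$ and the truthful utility $u_i$ are convex. They have a common subgradient at every point: the expected clicks of $i$, negated if $i$ is a supplier. Integrating from the null report and using EIIR there gives

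$$u_i(b)\ge\Psi(b)-\Psi(b^{-i}).$$

Since the revenue is nonnegative, $\sum_iu_i(b)\le\mathrm{OPT}(b)$.

Let $b_{[B]}$ agree with $b$ on $B$ and be null elsewhere. Put $\psi(B)=\Psi(b_{[B]})-\Psi(b_{[\emptyset]})$. The preceding bounds and Lemma 1 give

$$\sum_{i\in B}\big[\psi(B)-\psi(B\setminus\{i\})\big]\le\mathrm{OPT}(b_{[B]})=\sum_{i\in B}\big[P^*(b_{[B]})-P^*(b_{[B\setminus\{i\}]})\big].$$

Induction on $|B|$ yields $\psi(B)\le P^*(b_{[B]})$. Since $\Psi$ is nonincreasing in costs, $\Psi(\mathbf 0)\ge\Psi(b_{[\emptyset]})$. Thus

$$\Psi(b)-\Psi(\mathbf 0)\le P^*(b).$$

The function $\tau\mapsto\Psi(\tau b)$ is convex and Lipschitz. At $\tau>0$ it has the subgradient

$$W(x(\tau b);b)=\mathrm{OPT}(b)-\mathrm{Loss}(\tau b)/\tau.$$

Integrating over $(0,1]$ proves (a).

**(b)** Put $U=4m^3$. Create a cell for each point

$$(\xi,\theta)=\Big(\frac12+\frac a{4m},\ \frac34+\frac{a'}{4m}\Big),\qquad a,a'\in\{1,\dots,m\}.$$

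Each cell holds $\Delta m^2+1$ pairs, so there are $k=m^2(\Delta m^2+1)$ pairs in total. In a pair of cell $(\xi,\theta)$:

- the requester has CTR $\theta$ and valuation $\xi/\theta$;
- the supplier has $\xi U$ followers and cost $(1-\theta)/\xi$.

These reports lie in $[0,1]$ and define the profile $b$. The suppliers' audiences are disjoint, and $D\le U$.

Split each supplier's audience into $m^2$ equal parts. Split the $\Delta m^2$ requesters of his cell other than his partner into $m^2$ groups of size $\Delta$. The users of each part follow exactly the requesters of the corresponding group. The overlap is then $\Delta$. A supplier shares a $1/m^2$ fraction of his audience with each of these requesters, and none with any other requester.

In units of $U$, the overlap-free weight of $(r_j,s_l)$ is

$$\xi_j\xi_l-\theta_j(1-\theta_l)=y_{r_j}+y_{s_l}-\tfrac12(\xi_j-\xi_l)^2-\tfrac12(\theta_j-\theta_l)^2,$$

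where

$$y_{r_j}=\tfrac12(\xi_j^2+\theta_j^2)-\theta_j+\tfrac{25}{64},\qquad y_{s_l}=\tfrac12(\xi_l^2+\theta_l^2)-\tfrac{25}{64}.$$

All these prices are at least $1/64$. Within a cell, the overlap-free weight lies in $[1/16,1]$.

Put $\eta=1/(64m^2)$. For $j\ne l$, the true weight is at most $y_{r_j}+y_{s_l}-2\eta$. Across cells this follows from the grid spacing. Within a cell it follows because overlap removes at least $1/(16m^2)$. For $j=l$ the true weight equals $y_{r_j}+y_{s_j}$. Hence $\mathrm{OPT}(b)=U\sum_iy_i\le Uk$. Since $y_i\ge\eta$, every set $B$ satisfies

$$\mathrm{OPT}_B(b)\le U\Big[\sum_{i\in B}(y_i-\eta)+2\eta\,\big|\{j:r_j,s_j\in B\}\big|\Big].$$

Taking expectations gives $G(\rho;b)\le\rho\,\mathrm{OPT}(b)-2\eta Uk\rho(1-\rho)$. By Lemma 1,

$$\Lambda:=\mathrm{OPT}(b)-P^*(b)\ge\eta Uk.$$

Since $k\ge\Delta m^4$, we obtain

$$\Lambda\ge\frac{m^2\Delta D}{64},\qquad\Lambda\ge\frac1{64}\sqrt{\Delta D\,\mathrm{OPT}(b)}.$$

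Put $\tau_0=\Lambda/(2\,\mathrm{OPT}(b))$. Because $\mathrm{Loss}(\tau b)\le\tau\,\mathrm{OPT}(b)$, the interval $(0,\tau_0)$ contributes at most $\Lambda/2$ to the integral in (a). The interval $[\tau_0,1]$ therefore contributes at least $\Lambda/2$. As $\int_{\tau_0}^1\tau^{-1/2}d\tau<2$, some $\tau\ge\tau_0$ has $\mathrm{Loss}(\tau b)\ge\Lambda\sqrt\tau/4$. At this profile,

$$\mathrm{OPT}(\tau b)\ge\frac\Lambda2\ge\frac{m^2\Delta D}{128},\qquad\mathrm{Loss}(\tau b)\ge\frac1{256}\sqrt{\Delta D\,\mathrm{OPT}(\tau b)}.\qquad∎$$
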